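\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Adaptive Rates for Regression on Spin Fiber Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rates of convergence for needlet thresholding are usually obtained by
splitting the risk into four sums, which are then estimated separately in the
regular zone, in the sparse zone and for the uniform norm. In this paper we
give a single short argument for the theorem of Durastanti, Geller and
Marinucci on regression for sections of spin fiber bundles over the sphere.
One exponential moment yields a pointwise bound on the error, Chebyshev's
inequality controls its level sets, and the rates are read from the integral
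of a power. The estimator is unchanged and the conclusion is slightly
stronger: the factor $(\log n)^{p}$ of the original statement disappears,
except on the boundary between the two zones, where it becomes $\log n$.
\end{abstract}

\section{Introduction}

Since the work of Donoho, Johnstone, Kerkyacharian and Picard \cite{djkp95},
\cite{djkp96}, it has been known that discarding the small empirical wavelet
coefficients of a function gives an estimator which adapts to its unknown
smoothness. On the sphere, the same programme can be carried out with the
needlets of \cite{npw}; this was done for densities in \cite{bkmp} and for
scalar regression in \cite{monnier}.

Some astrophysical data, such as the polarization of the microwave background
or the shear of galaxy images, are sections of a line bundle over the sphere.
Needlets for these \emph{spin} bundles were constructed in \cite{gmspin},
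\cite{gmmixed}. Durastanti, Geller and Marinucci \cite{dgm} used them to
estimate a section $F$ from the observations
\begin{equation}
Y_{i}=F(X_{i})+\varepsilon _{i},\qquad i=1,\ldots ,n,  \label{model}
\end{equation}
with uniform design and sub-Gaussian noise. Their main theorem bounds the
$L^{p}$ risk of a hard thresholding estimator $F^{\ast }$ over spin Besov
balls, for $1\leq p\leq \infty $. The proof follows \cite{bkmp}. It first
establishes a deviation bound, a moment bound and a maximal inequality for the
empirical coefficients. It then splits the risk into a bias and four further
sums, according to the sizes of the true and the empirical coefficients, and
estimates them in three regimes by means of Besov embeddings. This
decomposition is still in use, see for instance \cite{ds}.

Our purpose is to prove the same theorem more simply. Let
$t=\sqrt{\log n/n}$, and let $T_{u}$ be the sum of the absolute values of the
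terms of frequency above $u$ in the needlet series of $F$. Outside an event of
negligible probability,
\begin{equation}
|F^{\ast }(x)-F(x)|\leq Ktu+T_{u}(x)\qquad \text{for all }x\in \mathbb{S}^{2},\ 0<u\leq 1/t.
\label{key}
\end{equation}
The error can therefore exceed $2Ktu$ only where $T_{u}>Ktu$, and Chebyshev's
inequality bounds the area of this set. The resulting estimate does not
involve $p$, so it serves for all losses. The regular and sparse zones appear
only at the last step, as the cases in which an integral is governed by its
lower or by its upper endpoint.

The ideas behind this argument have a history. Working on the event where all
empirical coefficients are accurate, so that the problem becomes
deterministic, is the method of \cite{djkp95}, \cite{djkp97}; see also
\cite{dj} for hard thresholding. In \cite{djkp95}, \cite{djkp97} it leads to
an extremal problem over Besov bodies, which has to be solved level by level
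and case by case. Deriving $L^{p}$ rates from a pointwise balance of bias and
noise is the method of \cite{lms}, \cite{klp}, \cite{gl} for kernel estimators
with a locally selected bandwidth. The closest to our last step is \cite{gl},
where, in a much more general anisotropic setting, a pointwise oracle
inequality is integrated with the help of maximal functions and Chebyshev's
inequality, and the same logarithm appears on the boundary. Choosing a cut-off
according to the size of the function is familiar from Marcinkiewicz
interpolation and from \cite{hedberg}. What we add is the observation that the
first method gives (\ref{key}) at once, and that the bias $T_{u}$ is
controlled directly by the definition of the Besov ball. Neither the extremal
problem nor a maximal function is then needed. We use no embedding theorem, no
quoted probability inequality and no result of \cite{dgm}; from the literature
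we take only the construction of the needlets, with their reconstruction and
localization properties.

The paper is arranged as follows. Sections 2 and 3 fix the notation for spin
functions and needlets. Section 4 introduces the Besov balls and bounds
$T_{u}$. The estimator and the theorem are presented in Section 5, and the
proof is given in Section 6.

\section{Spin functions}

Fix an integer $s$. A spin $s$ function is a section of the complex line
bundle over $\mathbb{S}^{2}$ whose coordinate is multiplied by
$e^{is\gamma }$ when the reference direction in the tangent plane turns by the
angle $\gamma $; see \cite{gmspin} for details. For two such functions $F$ and
$H$, the modulus $|F|$ and the product $F\overline{H}$ do not depend on the
chart. We write $\mu $ for the uniform \emph{probability} measure on
$\mathbb{S}^{2}$, $d$ for the geodesic distance, and $\Vert F\Vert _{p}$ for
the norm of $|F|$ in $L^{p}(\mu )$; the corresponding space of sections is
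$L_{s}^{p}$.

The spin spherical harmonics $Y_{lm;s}$, $l\geq |s|$, $|m|\leq l$, normalized
with respect to $\mu $, are an orthonormal basis of $L_{s}^{2}$. They are
eigenfunctions of the spin Laplacian with eigenvalues
$e_{ls}=(l-|s|)(l+|s|+1)$. As in \cite{dgm}, the sections to be estimated are
assumed throughout to have no component at $l=|s|$.

\section{Spin and Mixed Needlets}

\subsection{Definition}

Fix $B>1$ and a smooth function $b\geq 0$, supported in $[1/B,B]$, with
$\sum_{j\in \mathbb{Z}}b^{2}(y/B^{j})=1$ for $y>0$. For $j\geq 0$, let
$\xi _{jk}$ and $\lambda _{jk}\approx B^{-2j}$, $k=1,\ldots ,N_{j}$, be the
cubature points and weights of \cite[Section 3]{gmmixed}. The points of level
$j$ form a net, with mutual distances at least a fixed multiple of $B^{-j}$.
Put
\begin{equation*}
\psi _{jk}(x)=\sqrt{\lambda _{jk}}\sum_{l\geq |s|}b\left( \frac{\sqrt{e_{ls}}}{B^{j}}\right)
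\sum_{m=-l}^{l}Y_{lm;s}(x)\overline{Y}_{lm;s^{\prime }}(\xi _{jk}),\qquad
\beta _{jk}=\int F\overline{\psi }_{jk}\,d\mu .
\end{equation*}
The choice $s^{\prime }=0$ gives the mixed needlets. The choice
$s^{\prime }=s$ gives the pure spin needlets, once a chart is fixed at each
$\xi _{jk}$; this chart affects neither $|\beta _{jk}|$ nor
$\beta _{jk}\psi _{jk}$. Everything below applies to both systems. Negative
levels would vanish identically, because $e_{ls}\geq 2$ for $l>|s|$.

\subsection{Some properties}

We quote two facts, from \cite{gmspin} and \cite[Sections 3 and 4]{gmmixed}.
The first is the reconstruction formula
\begin{equation}
F=\sum_{j\geq 0}\sum_{k}\beta _{jk}\psi _{jk}\qquad \text{in }L_{s}^{2},
\label{recon}
\end{equation}
valid for all $F\in L_{s}^{2}$ with no component at $l=|s|$. The second is
localization: for every $\tau >0$ there is $C_{\tau }$ such that, for all
$j,k,x$,
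\begin{equation}
|\psi _{jk}(x)|\leq C_{\tau }B^{j}\left( 1+B^{j}d(x,\xi _{jk})\right) ^{-\tau }.
\label{local}
\end{equation}
For $\nu \geq 0$, a cap of radius $2^{\nu }B^{-j}$ has measure
$O(4^{\nu }B^{-2j})$, and by separation it contains $O(4^{\nu })$ points of
level $j$. Summing (\ref{local}) with $\tau =3$ over dyadic annuli, we find a
constant $c$, depending only on the needlet system, such that
\begin{equation}
N_{j}\leq cB^{2j},\qquad \sum_{k}|\psi _{jk}(x)|\leq cB^{j},\qquad
\Vert \psi _{jk}\Vert _{1}\leq cB^{-j}.  \label{frame}
\end{equation}
In particular
$\Vert \psi _{jk}\Vert _{2}^{2}\leq \Vert \psi _{jk}\Vert _{\infty }\Vert \psi _{jk}\Vert _{1}\leq c^{2}$.

\section{Spin Besov spaces}

Let $0<\pi ,q\leq \infty $ and assume that
\begin{equation*}
\rho :=r-\frac{2}{\pi }>0.
\end{equation*}
The Besov ball $\mathcal{B}_{\pi q;s}^{r}(G)$ consists of the sections with
\begin{equation}
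\Vert F\Vert _{\pi }+\left\Vert \left( B^{j(r+1-2/\pi )}\Vert (\beta _{jk})_{k}\Vert _{\ell ^{\pi }}\right) _{j\geq 0}\right\Vert _{\ell ^{q}}\leq G;
\label{ball}
\end{equation}
see \cite[Section 5]{gmmixed} for other descriptions of these spaces. Whatever
the value of $q$, this implies
\begin{equation}
\Vert (\beta _{jk})_{k}\Vert _{\ell ^{\pi }}\leq GB^{-j(\rho +1)},\qquad j\geq 0,
\label{besov}
\end{equation}
which is all we shall use. Smoothness enters the proof only through the tails
\begin{equation*}
T_{u}(x)=\sum_{j\geq 0:\,B^{j}>u}\ \sum_{k}|\beta _{jk}|\,|\psi _{jk}(x)|,\qquad u>0.
\end{equation*}
They are bounded by the standard computation of \cite[Lemma 2]{bkmp}.

\begin{lemma}
\label{lem:tail} There is a constant $K$ such that, for all
$F\in \mathcal{B}_{\pi q;s}^{r}(G)$ and $u>0$,
\begin{equation*}
\sup_{x}T_{u}(x)\leq Ku^{-\rho },\qquad \Vert T_{u}\Vert _{\pi }\leq Ku^{-r}.
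\end{equation*}
\end{lemma}

\noindent \textbf{Proof.} Let $g_{j}=\sum_{k}|\beta _{jk}||\psi _{jk}|$. By
(\ref{frame}) and (\ref{besov}),
$g_{j}\leq cB^{j}\max_{k}|\beta _{jk}|\leq cGB^{-j\rho }$. For
$1\leq \pi <\infty $, H\"{o}lder's inequality with the weights
$|\psi _{jk}(x)|$ gives
\begin{equation*}
\int g_{j}^{\pi }\,d\mu \leq (cB^{j})^{\pi -1}\sum_{k}|\beta _{jk}|^{\pi }\Vert \psi _{jk}\Vert _{1}\leq (cGB^{-jr})^{\pi }.
\end{equation*}
Summing geometric series over $B^{j}>u$ proves the lemma for
$1\leq \pi \leq \infty $. For $\pi <1$, integrate instead
$T_{u}^{\pi }\leq \sum_{B^{j}>u}\sum_{k}|\beta _{jk}|^{\pi }|\psi _{jk}|^{\pi }$,
using $\int |\psi _{jk}|^{\pi }d\mu =O(B^{j(\pi -2)})$, which follows from
(\ref{local}) with $\tau >2/\pi $.\hfill $\square $

\medskip

The bound on $g_{j}$ also shows that (\ref{recon}) converges absolutely and
uniformly. We identify $F$ with its continuous sum, and note that
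\begin{equation}
\Vert F\Vert _{\infty }\leq cG/(1-B^{-\rho }).  \label{bounded}
\end{equation}

\section{Nonparametric Regression on Spin Fiber Bundles}

\subsection{The regression model}

In (\ref{model}) the pairs $(X_{i},\varepsilon _{i})$ are independent and
identically distributed, $X_{i}$ has law $\mu $, and $\varepsilon _{i}$ lies
in the fiber over $X_{i}$. The noise is sub-Gaussian: for some $a\geq 0$, its
real and imaginary parts in any chart, denoted by $\widetilde{\varepsilon }_{i}$,
satisfy
\begin{equation*}
E\left( e^{\lambda \widetilde{\varepsilon }_{i}}\mid X_{i}\right) \leq e^{a^{2}\lambda ^{2}/2},\qquad \lambda \in \mathbb{R}.
\end{equation*}
This includes the rotation invariant noise of \cite{dgm}, and it implies
$E(\varepsilon _{i}\mid X_{i})=0$. Let $M$ be an upper bound for
$\Vert F\Vert _{\infty }$. Since
$|Y_{i}|\leq M+|\mathrm{Re}\,\varepsilon _{i}|+|\mathrm{Im}\,\varepsilon _{i}|$,
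the Cauchy--Schwarz inequality gives
\begin{equation}
E\left( e^{\lambda |Y_{i}|}\mid X_{i}\right) \leq h(\lambda ):=2e^{\lambda M+2a^{2}\lambda ^{2}},\qquad \lambda \geq 0.
\label{noise}
\end{equation}

\subsection{The estimation procedure}

Let $n\geq 3$ and $t=\sqrt{\log n/n}$, so that $n^{-1/2}\leq t<1$. The
empirical coefficients
\begin{equation*}
\widehat{\beta }_{jk}=\frac{1}{n}\sum_{i=1}^{n}Y_{i}\overline{\psi }_{jk}(X_{i})
\end{equation*}
have mean $\beta _{jk}$. For a constant $\kappa >0$, the estimator of
\cite{dgm} is
\begin{equation}
F^{\ast }=\sum_{j\geq 0:\,B^{j}\leq 1/t}\ \sum_{k}\beta _{jk}^{\ast }\psi _{jk},\qquad
\beta _{jk}^{\ast }=\widehat{\beta }_{jk}\,\mathbb{I}_{\{|\widehat{\beta }_{jk}|>\kappa t\}}.
\label{estimator}
\end{equation}

\begin{theorem}
\label{th:main} Let $0<\pi ,q\leq \infty $, $r>2/\pi $ and
$1\leq p\leq \infty $. There is $\kappa _{0}$, depending only on $p$, $M$, $a$
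and the needlet system, such that for each $\kappa \geq \kappa _{0}$ the
following bounds hold for all $n\geq 3$ and all
$F\in \mathcal{B}_{\pi q;s}^{r}(G)$ with $\Vert F\Vert _{\infty }\leq M$, the
constant $C$ being independent of $n$ and $F$. For $p<\infty $,
\begin{equation*}
E\Vert F^{\ast }-F\Vert _{p}^{p}\leq C\,L_{n}\left[ \frac{n}{\log n}\right] ^{-\alpha (r,\pi ,p)},
\end{equation*}
where $L_{n}=\log n$ if $p=\pi (r+1)$, $L_{n}=1$ otherwise, and
\begin{equation*}
\alpha (r,\pi ,p)=
\begin{cases}
\dfrac{rp}{2r+2} & \text{if }p\leq \pi (r+1)\text{ (regular zone),} \\[3mm]
\dfrac{p\left( r-2(\frac{1}{\pi }-\frac{1}{p})\right) }{2\left( r-2(\frac{1}{\pi }-\frac{1}{2})\right) } & \text{if }p\geq \pi (r+1)\text{ (sparse zone).}
\end{cases}
\end{equation*}
For $p=\infty $,
\begin{equation*}
E\Vert F^{\ast }-F\Vert _{\infty }\leq C\left[ \frac{n}{\log n}\right] ^{-\alpha (r,\pi ,\infty )},\qquad
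\alpha (r,\pi ,\infty )=\frac{r-\frac{2}{\pi }}{2\left( r-2(\frac{1}{\pi }-\frac{1}{2})\right) }.
\end{equation*}
\end{theorem}

\begin{remark}
If $M$ is the right-hand side of (\ref{bounded}), the bounds are uniform over
the whole ball. As $L_{n}\leq (\log n)^{p}$, Theorem \ref{th:main} therefore
contains the main theorem of \cite{dgm}. The bound for $p=\infty $ is the one
stated there; the argument given there ends with an additional factor of order
$\log n$. Like \cite{dgm}, we prove upper bounds only.
\end{remark}

\begin{remark}
Three conventions should be kept in mind when comparing with \cite{dgm}.
First, the measure is normalized, as the unbiasedness of
$\widehat{\beta }_{jk}$ requires. Second, the sum in (\ref{estimator}) starts
at the lowest level present in (\ref{recon}), which here is $j=0$. Third, the
exponent $r+1-2/\pi $ in (\ref{ball}) is the one given by the characterization
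of the Besov spaces through $|\beta _{jk}|\Vert \psi _{jk}\Vert _{\pi }$ in
\cite[Section 4]{dgm}, and it agrees with \cite[(15)]{bkmp}. The norm
displayed after that characterization carries the one-dimensional exponent
$r+1/2-1/\pi $, which we read as a misprint.
\end{remark}

\section{Proofs}

The letter $C$ denotes deterministic constants which do not depend on $n$ or
$F$.

\subsection{An auxiliary result}

The sample enters the proof through a single random variable,
\begin{equation*}
W=\frac{1}{t}\max_{B^{j}\leq 1/t}\ \max_{k}|\widehat{\beta }_{jk}-\beta _{jk}|,
\end{equation*}
which we control by the usual exponential moment computation of Bernstein.

\begin{proposition}
\label{prop:exp} We have $E\,n^{W}\leq Cn^{A}$, where $A=1+4c^{2}h(2c+1)$.
\end{proposition}

\noindent \textbf{Proof.} Given $j,k$ with $B^{j}\leq 1/t$ and a fourth root
of unity $\omega $, put
$Z_{i}=2t\,\mathrm{Re}\,(\omega Y_{i}\overline{\psi }_{jk}(X_{i}))$. Since
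$\log n=nt^{2}$ and $|z|\leq 2\max_{\omega }\mathrm{Re}\,(\omega z)$ for
complex $z$,
\begin{equation}
n^{W}=\max_{j,k}e^{nt|\widehat{\beta }_{jk}-\beta _{jk}|}\leq \sum_{j,k,\omega }\ \prod_{i=1}^{n}e^{Z_{i}-EZ_{i}}.
\label{union}
\end{equation}
By (\ref{frame}) the sum has at most $Ct^{-2}\leq Cn$ terms, and
$|Z_{i}|\leq 2t|\psi _{jk}(X_{i})||Y_{i}|\leq 2c|Y_{i}|$. Using
$y^{2}\leq e^{y}$ for $y\geq 0$ and then (\ref{noise}), we get
\begin{equation*}
E\left( Z_{i}^{2}e^{|Z_{i}|}\right) \leq 4t^{2}E\left( |\psi _{jk}(X_{i})|^{2}e^{(2c+1)|Y_{i}|}\right)
\leq 4t^{2}\Vert \psi _{jk}\Vert _{2}^{2}\,h(2c+1)\leq (A-1)t^{2}.
\end{equation*}
Now $e^{z}\leq 1+z+z^{2}e^{|z|}$ for real $z$, so
\begin{equation*}
Ee^{Z_{i}}\leq 1+EZ_{i}+(A-1)t^{2}\leq e^{EZ_{i}+(A-1)t^{2}}.
\end{equation*}
By independence, each product in (\ref{union}) has mean at most
$e^{(A-1)nt^{2}}=n^{A-1}$.\hfill $\square $

\subsection{Proof of Theorem \ref{th:main}}

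Let $m=p$ if $p<\infty $ and $m=1$ if $p=\infty $, and take
$\kappa _{0}=4A+2m$. Write $\alpha =\alpha (r,\pi ,p)$, so that the rate in
the statement is $t^{2\alpha }$, and put
\begin{equation*}
p_{0}=\pi (r+1),\qquad V=t^{-1/(r+1)},\qquad U=t^{-1/(\rho +1)}.
\end{equation*}
Then $p_{0}>2$ and $1\leq V\leq U\leq 1/t$, and the definition of $\alpha $
reads
\begin{equation}
t^{2\alpha }=
\begin{cases}
t^{p}V^{p} & \text{in the regular zone,} \\
t^{p}U^{p-2} & \text{in the sparse zone,} \\
tU & \text{for }p=\infty .
\end{cases}
\label{rates}
\end{equation}
In particular $t^{m}\leq t^{2\alpha }$.

\begin{itemize}
\item The event $W\leq \kappa /2$
\end{itemize}

Let $B^{j}\leq 1/t$. If $\widehat{\beta }_{jk}$ is kept, then
$|\beta _{jk}^{\ast }-\beta _{jk}|\leq \kappa t/2\leq |\beta _{jk}|$. If it is
discarded, then
$|\beta _{jk}^{\ast }-\beta _{jk}|=|\beta _{jk}|\leq 3\kappa t/2$. In both
cases
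\begin{equation*}
|\beta _{jk}^{\ast }-\beta _{jk}|\leq \min \left( 2\kappa t,|\beta _{jk}|\right) .
\end{equation*}
At the levels $B^{j}>1/t$ the error in a coefficient is $|\beta _{jk}|$. Given
$0<u\leq 1/t$, use the bound $2\kappa t$ when $B^{j}\leq u$ and the bound
$|\beta _{jk}|$ when $B^{j}>u$. By (\ref{frame}),
\begin{equation*}
|F^{\ast }-F|\leq 2\kappa t\sum_{B^{j}\leq u}cB^{j}+T_{u}\leq Ktu+T_{u},
\end{equation*}
where $K$ is the constant of Lemma \ref{lem:tail}, enlarged if necessary so
that $K\geq 2\kappa cB/(B-1)$. This is (\ref{key}).

Set $D=|F^{\ast }-F|/(2Kt)$. Lemma \ref{lem:tail} gives
$T_{U}\leq KU^{-\rho }=KtU$, so the choice $u=U$ shows that
\begin{equation*}
D\leq U\qquad \text{everywhere.}
\end{equation*}
By (\ref{rates}), this is the required bound if $p=\infty $, and also if
$\pi =\infty $, when $U=V$. Let now $p$ and $\pi $ be finite. For
$0<u\leq U$, we obtain from (\ref{key}), Chebyshev's inequality and Lemma
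\ref{lem:tail} that
\begin{equation*}
\mu \{D>u\}\leq \mu \{T_{u}>Ktu\}\leq \left( tu^{r+1}\right) ^{-\pi }=(V/u)^{p_{0}}.
\end{equation*}
Bounding the measure by $1$ for $u\leq V$, we conclude that
\begin{equation*}
\Vert D\Vert _{p}^{p}=\int_{0}^{U}pu^{p-1}\mu \{D>u\}\,du\leq V^{p}+pV^{p_{0}}\int_{V}^{U}u^{p-p_{0}-1}\,du.
\end{equation*}
The right-hand side is at most $CV^{p}$ if $p<p_{0}$, and at most
$CV^{p}\log n$ if $p=p_{0}$. If $p>p_{0}$, it is at most
$CV^{p_{0}}U^{p-p_{0}}=CU^{p-2}$, because $V^{p_{0}}=t^{-\pi }=U^{p_{0}-2}$.
In view of (\ref{rates}), on this event
\begin{equation*}
\Vert F^{\ast }-F\Vert _{p}^{p}=(2Kt)^{p}\Vert D\Vert _{p}^{p}\leq CL_{n}t^{2\alpha }.
\end{equation*}

\begin{itemize}
\item The event $W>\kappa /2$
\end{itemize}

The error in a coefficient is at most $tW$ if it is kept, and equals
$|\beta _{jk}|$ otherwise. Since $T_{1/2}$ includes all levels, (\ref{frame})
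and Lemma \ref{lem:tail} give
\begin{equation*}
|F^{\ast }-F|\leq tW\sum_{B^{j}\leq 1/t}cB^{j}+T_{1/2}\leq C(1+W).
\end{equation*}
Moreover $(1+W)^{m}\leq Ce^{W/2}\leq Cn^{W/2}$ and
$\mathbb{I}_{\{W>\kappa /2\}}\leq n^{W/2-\kappa /4}$. Hence, by Proposition
\ref{prop:exp} and the choice of $\kappa _{0}$,
\begin{equation*}
E\left( \Vert F^{\ast }-F\Vert _{p}^{m}\,\mathbb{I}_{\{W>\kappa /2\}}\right)
\leq Cn^{-\kappa /4}E\,n^{W}\leq Cn^{-m/2}\leq Ct^{m}\leq Ct^{2\alpha }.
\end{equation*}
Adding the contributions of the two events proves the
theorem.\hfill $\square $

\end{document}
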